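# A Short Analysis of Sample-and-Augment for the Online Connected Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** San Felice, Williamson and Lee gave a sample-and-augment algorithm for the metric Online Connected Facility Location problem (OCFL). They proved that it is $O(\log^2 n)$-competitive on $n$ clients, and later that it is $O(\log n)$-competitive. We derive the stronger bound, for the same algorithm, from one counting argument. If the cost scaling factor is $M\ge1$, the adversary is oblivious, and the deterministic facility location subroutine is $c$-competitive, then the competitive ratio is at most $5c+8\ln(n+1)$. The proof of this inequality uses no outside result.

**Keywords:** Online Algorithms, Competitive Analysis, Connected Facility Location, Sample-and-Augment.

## 1 Introduction

We first recall the two problems from which the OCFL is built. All distances in this paper are metric.

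The Facility Location problem (FL) asks for facilities to open and an assignment of clients to them, minimizing opening costs plus assignment distances. In its online version (OFL), each client must be assigned for good when it arrives. Meyerson [1] gave a randomized $O(\log n)$-competitive algorithm, and a deterministic primal-dual algorithm achieves the same ratio [2, 3].

The Steiner Tree problem (ST) asks for a shortest tree containing given terminals. In its online version (OST), the tree must grow to reach each terminal as it appears. Imase and Waxman [4] showed that the greedy algorithm is $O(\log n)$-competitive and proved a matching lower bound.

The Connected Facility Location problem (CFL) is FL with the added requirement that the open facilities be joined to a root by a tree, at price $M$ per unit length. Constant-factor approximations follow from the primal-dual method [5] and from sample-and-augment [6, 7], which buys infrastructure for a random $1/M$ fraction of the clients.

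San Felice, Williamson and Lee [8] introduced the online version, OCFL, and noted that it inherits the $\Omega(\log n)$ lower bound of OST. Their main theorem says that an online sample-and-augment algorithm is $O(\log^2 n)$-competitive. In [9] they refined the analysis of this algorithm to $O(\log n)$. Independently, Umboh [10] gave a different, deterministic $O(\log n)$-competitive algorithm. Its analysis charges costs to hierarchically separated trees and relies on the embedding theorem of Fakcharoenphol, Rao and Talwar [11].

**Our Contributions.** We give a short proof that the algorithm of [8] is $O(\log n)$-competitive for $M\ge1$ against an oblivious adversary. This implies the main theorem of [8]. The ratio is already known from [9]; our contribution is the proof. It needs no cost shares, no tree embedding and no competitive bound for OST. The OFL subroutine is a black box whose guarantee is used once, at the end.

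The analysis in [8] applies the OST guarantee to the opened facilities. An optimal tree on these facilities is bounded using the connection cost of the OFL subroutine, so the two logarithms multiply. We instead give each sampled client an interval of the real line. It starts at the client's connection cost in the subroutine and ends at half its distance to the open facilities. Clients whose intervals contain $t$ are more than $t$ apart, so few intervals contain $t$. Integrating over $t$ gives the bound, and the two logarithms add.

The other ingredients are borrowed. Equating expected renting and buying costs, and extending the optimal tree to the sampled clients, are standard in sample-and-augment [6, 8]. The coin of bias $1/M$ also appears in online rent-or-buy [12]. Counting well-separated points along a doubled tree is the classical way to analyze the greedy OST algorithm [4, 13]. Umboh [10] also sets aside the clients that the subroutine's connection cost can pay for, and treats the others scale by scale. Our account of [9] rests on its abstract, so we make no step-by-step comparison with it.

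## 2 Problem Definitions

An instance of the CFL consists of a metric space $(V,d)$, facilities $F\subseteq V$ with opening costs $f(i)\ge0$, a root $r$, a set $D$ of clients located at points of $V$, and a factor $M\ge0$. The root serves clients without being paid for, so we take $r\in F$ and $f(r)=0$.

A solution consists of a set $F'\subseteq F$ containing $r$, an assignment $a:D\to F'$, and a tree $T$ whose vertex set $V(T)$ contains $F'$. Writing $\ell(T)$ for the total length of $T$, its cost is
$$\sum_{i\in F'}f(i)+\sum_{j\in D}d(j,a(j))+M\,\ell(T).$$

In the OCFL the clients arrive in sequence, and a feasible solution must be maintained after each arrival. Open facilities, tree edges and assignments are permanent. The adversary is *oblivious*: it fixes the sequence before the algorithm tosses any coin.

## 3 Notation and Definitions

We use the following notation.

- The clients are $D=\{1,\dots,n\}$, numbered in order of arrival. We identify a client with its location when measuring distances.
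- $\mathrm{ALG}=O+C+S$ splits the cost of the online algorithm into its opening, connection and tree costs.
- $\mathrm{OPT}=O^*+C^*+S^*$ is the same split for a fixed optimal solution, with assignment $a^*$ and tree $T^*$.
- compFL is any deterministic OFL algorithm, and $c_{\mathrm{OFL}}$ is its competitive ratio on $n+1$ requests. It is run on $r,1,\dots,n$, and its solution is called *virtual*.
- $v_j$ is the facility to which compFL assigns $j$, and $\delta_j=d(j,v_j)$. The virtual opening cost is $O_v$, and $C_v=\sum_{j\in D}\delta_j$.

Deleting the tree from the optimal solution leaves an FL solution for $r,1,\dots,n$. Hence
$$O_v+C_v\le c_{\mathrm{OFL}}\,\mathrm{OPT}.\tag{1}$$

In [8], compFL is the primal-dual algorithm of [2, 3]. Its published guarantee is that on any $m\ge2$ requests in a metric space, with arbitrary nonnegative opening costs, it pays $O(\log m)$ times the optimal FL cost. This is the only outside result that we use.

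## 4 The Online CFL Algorithm

The algorithm of [8] opens a virtual facility only when a sampled client is assigned to it.

> **Algorithm 1** (San Felice, Williamson and Lee [8]).
>
> Start with $F'=\{r\}$ and with $T$ the single vertex $r$, and pass $r$ to compFL. When client $j$ arrives:
>
> 1. Pass $j$ to compFL and obtain $v_j$.
> 2. Sample $j$ independently with probability $1/M$.
> 3. If $j$ is sampled and $v_j\notin F'$, add $v_j$ to $F'$. Extend $T$ by an edge from $j$ to the nearest vertex of $T$, and then by the edge $(j,v_j)$.
> 4. Assign $j$ to the nearest facility in $F'$.

In step 3, an edge that would form a loop or close a cycle can be omitted. This leaves $V(T)$ unchanged and does not raise the cost.

### 4.1 Analysis of the Online CFL Algorithm

Let $R$ be the set of sampled clients, and let $x_j$ be the distance from $j$ to $F'$ just before $j$ arrives. The first lemma expresses the costs in terms of these distances.

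**Lemma 1.** *For every outcome of the coins,*
$$O\le O_v,\qquad C\le\sum_{j\in D}x_j,\qquad S\le M\sum_{j\in R}(x_j+\delta_j).$$

*Proof.* Apart from the free root, only virtual facilities are opened. Client $j$ pays at most $x_j$ in step 4. Since $F'\subseteq V(T)$ at all times, the two edges of step 3 have lengths at most $x_j$ and $\delta_j$. □

Next we bound the distances of the sampled clients. Adding the edges $(j,a^*(j))$, $j\in R$, to $T^*$ gives a connected graph $H$ that contains $r$ and all of $R$. Its length is at most
$$L=\ell(T^*)+\sum_{j\in R}d(j,a^*(j)).$$

**Lemma 2.** *For every outcome of the coins,*
$$\sum_{j\in R}x_j\le2\sum_{j\in R}\delta_j+4L\ln(n+1).$$

*Proof.* For $t\ge0$, let $R_t=\{j\in R:\ \delta_j\le t<x_j/2\}$.

We claim that $r$ and the clients of $R_t$ are pairwise more than $t$ apart. Let $j\in R_t$. The root is open, so $d(j,r)\ge x_j>t$. If $k\in R_t$ arrived before $j$, then $v_k$ is open when $j$ arrives, because $k$ was sampled. Thus $x_j\le d(j,k)+\delta_k$, and
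$$d(j,k)\ge x_j-\delta_k>2t-t=t.$$

Suppose that $|R_t|\ge i\ge1$. Take a closed walk that traverses every edge of $H$ twice, and shortcut it to a tour of $r$ and $i$ clients of $R_t$. The tour has $i+1$ steps, each longer than $t$, and its length is at most $2L$. So $|R_t|\ge i$ is possible only for $t<2L/(i+1)$.

Client $j\in R$ belongs to $R_t$ for a set of values $t$ of measure $\max\{0,\,x_j/2-\delta_j\}$. Therefore
$$\sum_{j\in R}\Big(\frac{x_j}{2}-\delta_j\Big)\le\int_0^\infty|R_t|\,dt=\sum_{i=1}^n\int_0^\infty\mathbf 1\big[|R_t|\ge i\big]\,dt\le\sum_{i=1}^n\frac{2L}{i+1}\le2L\ln(n+1).$$
□

The main theorem follows by taking expectations in the two lemmas.

**Theorem 1.** *For $M\ge1$ and an oblivious adversary, Algorithm 1 satisfies*
$$E[\mathrm{ALG}]\le\big(5c_{\mathrm{OFL}}+8\ln(n+1)\big)\,\mathrm{OPT}.$$
*In particular, with the subroutine used in [8] it is $O(\log n)$-competitive, and hence $O(\log^2 n)$-competitive.*

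*Proof.* The numbers $\delta_j$ and $d(j,a^*(j))$ do not depend on the coins, and $x_j$ depends only on the coins of earlier clients. All three are therefore independent of the event $j\in R$, which has probability $1/M$. Hence
$$M\,E\Big[\sum_{j\in R}x_j\Big]=\sum_{j\in D}E[x_j],\qquad M\,E\Big[\sum_{j\in R}\delta_j\Big]=C_v,\qquad M\,E[L]=S^*+C^*.$$
Using these identities, first with Lemma 1 and then with Lemma 2, we get
$$E[\mathrm{ALG}]\le O_v+C_v+2M\,E\Big[\sum_{j\in R}x_j\Big]\le O_v+5C_v+8\ln(n+1)\,(S^*+C^*).$$
The result follows from (1) and $S^*+C^*\le\mathrm{OPT}$. □

### 4.2 Analysis of the Special Case with $M\le1$

For $M=1$ every client is sampled, so the algorithm is deterministic. For $0\le M<1$ we also let it sample every client. Neither lemma depends on the sampling probability, so both still apply. The case $M=1$ below is the second theorem of [8].

**Theorem 2.** *For $0\le M\le1$, Algorithm 1 with every client sampled satisfies*
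$$\mathrm{ALG}\le\big(4c_{\mathrm{OFL}}+4\ln(n+1)\big)\,\mathrm{OPT}.$$

*Proof.* Now $R=D$, and $v_j$ is open when $j$ is assigned, so $C\le C_v$. Also $ML=S^*+MC^*\le\mathrm{OPT}$. Lemmas 1 and 2 give $O\le O_v$ and $S\le3C_v+4\ln(n+1)\,\mathrm{OPT}$. Add the three bounds and apply (1). □

## 5 Conclusion and Future Work

Against an oblivious adversary, the algorithm of [8] loses only a constant factor and an additive $O(\log n)$ over the competitive ratio of its facility location subroutine. The one nontrivial step is Lemma 2, which uses only that the root is open and that each sampled client $k$ leaves an open facility within distance $\delta_k$ of itself.

For $M>1$ our proof does not recover Umboh's deterministic guarantee [10]. It would be interesting to find a deterministic rule for choosing $R$ with an equally short analysis, and to learn whether the interval argument extends to the multicommodity version of the problem.
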